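\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\setB}{\mathcal{B}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setY}{\mathcal{Y}}
\newcommand{\setZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Rank}{Rank}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Identifiability in Linear Models with Unobserved Variables and Measurement Error}
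\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a linear causal system has both hidden confounders and mismeasured variables, several causal models can share one mixing matrix. Yang, Nafea, Kiyavash, Zhang and Ghassami determined the extent of this ambiguity. A minimal model is identifiable up to its ancestral ordered grouping under conventional faithfulness, and up to its direct ordered grouping under a stronger, rank-based faithfulness assumption. We give a short, self-contained proof of both statements. For the first, we show that the faithful models correspond to choices of certain pivot entries of the mixing matrix, and that the minimal models correspond to the maximal choices. For the second, we compare two arbitrary equivalent models by applying the rank assumption once to each variable. This replaces a case analysis of the edges that appear and cancel along a chain of intermediate models. Besides elementary algebra, the proof uses only Menger's theorem.
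\end{abstract}

\end{frontmatter}

\section{Introduction}

Causal discovery asks how much of a causal structure is determined by observational data. If all relevant variables are recorded exactly, conditional independences determine a Markov equivalence class \citep{spirtes2000}, and a linear model with non-Gaussian noise is determined completely \citep{shimizu2006}. In practice some common causes go unrecorded and some variables are recorded with error. The mixing matrix, which expresses the data in terms of independent noise terms, may still be recoverable \citep{eriksson2004}, but it no longer singles out one model.

For hidden confounding, \citet{hoyer2008} reduced the problem to canonical models. \citet{salehkaleybar2020} traced the remaining ambiguity to variables with the same observed descendants, and \citet{adams2021} gave conditions for unique identification under bottleneck faithfulness. \citet{tramontano2024} determined which column permutations of a generic mixing matrix are compatible with a given graph. More recently, \citet{dai2026} characterized when two graphs with arbitrary latent structure generate the same set of distributions. That question differs from the one considered here, where one mixing matrix is fixed and competing models are excluded by faithfulness.

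For measurement error, \citet{zhang2018} and \citet{dai2022} showed that an ordered grouping of the variables is identifiable. \citet{yang2022} introduced the \emph{ancestral ordered grouping} (AOG) and the \emph{direct ordered grouping} (DOG), and treated each of the two difficulties on its own. \citet{yang2024} then combined the two in the linear latent variable structural equation model with measurement error (LV-SEM-ME). Their main result, Theorem~3, states that the AOG and the DOG describe the extent of identifiability under two faithfulness assumptions. Their proof, the only one we know, begins with a graphical criterion for minimality. It then passes between equivalent models one group at a time. An edge created in one step might be cancelled in a later step, and excluding this takes a long case analysis.

In this work, we prove that theorem from two observations.
\begin{itemize}
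\item The faithful models with a given mixing matrix are obtained by choosing at most one entry from each of several disjoint blocks of the matrix (Proposition~\ref{prop:selection}). A model is minimal when no block is left out. This gives the AOG result.
\item For two such minimal models, each structural equation of one forces a bottleneck in the diagram of the other. The vertices on the downstream side of this bottleneck yield all the required edges together (Proposition~\ref{prop:cut}). The argument is the same whether the models differ in one group or in many. This gives the DOG result.
\end{itemize}

Several ingredients come from earlier work. The zero pattern that defines our pivots is the bisimplicial edge of \citet{golumbic1978}, whose relation to transitivity is studied by \citet{eguia2015}. The same pattern is tested in Algorithm~1 of \citet{yang2024}. Inverting a matrix supported on a partial order is a standard step in incidence algebras \citep{rota1964}. From \citet{yang2024} we also take the description of the AOG by supports, the idea of comparing a rank in one model with disjoint paths in another, and the invertible changes of parameters that show the DOG result to be sharp. We prove all of these in the form needed. Our contribution is the two propositions above and the shorter proof that they allow.

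Section~\ref{sec:model} describes the model. Section~\ref{sec:id} states the assumptions, the propositions and the theorem, and Section~\ref{sec:conc} concludes. All proofs are in \ref{app:proofs}.

\section{Model Description}
\label{sec:model}

\paragraph{Notations} In a directed acyclic graph, $Pa(v)$, $Ch(v)$, $An(v)$ and $De(v)$ are the parents, children, ancestors and descendants of $v$. None of these sets contains $v$. Square brackets add it, so that $Pa[v]=Pa(v)\cup\{v\}$. Paths are directed and may consist of one vertex. The support of a row or column is the set of indices of its nonzero entries.

\begin{definition}[Canonical linear LV-SEM-ME]
A \emph{model} has a set of variables $\setV$, partitioned into \emph{unobserved} variables $\setH$, \emph{measured} variables $\setZ$ and \emph{observed} variables $\setY$, and an acyclic diagram $G$ on $\setV$. Its equations are
\[
v=\sum_{u\in Pa(v)}A_{vu}\,u+N_v\quad(v\in\setV),\qquad X_z=z+N_{X_z}\quad(z\in\setZ),
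\]
where the noise terms are independent and $A_{vu}\neq0$ exactly when $u\to v$ is an edge. A measured variable with no child in $G$ is an \emph{mleaf}. The other variables in $\setZ\cup\setY$ are \emph{cogent}, and they form the set $\setV^C$. We require that $N_z=0$ for each mleaf $z$, and that each unobserved variable has no parent and at least two children.
\end{definition}

The matrix of total effects is $\bT=(\bI-\bA)^{-1}$. The \emph{mixing matrix} $\bW$ is its submatrix with rows $\setZ\cup\setY$ and columns $\setH\cup\setV^C$; \citet{yang2024} write $\bW^*$ for it. An mleaf thus occupies a row of $\bW$ and an unobserved variable occupies a column. A cogent variable occupies a row and a column, and we call this pair its \emph{position}.

\begin{example}
\label{ex:run}
Let $y_0,y_1$ be observed, let $c,z$ be measured, and let $h$ be unobserved. Take the edges $y_0\to c\to y_1$, $c\leftarrow h\to y_1$ and $c\to z$. Then $z$ is the only mleaf. Generically, $\bW$ has the pattern
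\[
\begin{array}{c|cccc}
 & y_0 & h & c & y_1\\ \hline
y_0 & * & 0 & 0 & 0\\
c & * & * & * & 0\\
z & * & * & * & 0\\
y_1 & * & * & * & *
\end{array}
\]
\end{example}

\paragraph{Problem description} The data consist of the observed variables and the measurements $X_z$, and it is known which are which. We say that two models have the \emph{same mixing matrix} if they have the same sets $\setY$ and $\setZ$ and their mixing matrices agree up to permutation and scaling of columns. We match their columns accordingly. We do not distinguish models that differ only in their noise distributions, or in the names and scales of their unobserved variables. The task is to describe the models that have the same mixing matrix as the true one and satisfy the assumptions below.

\section{Identification Analysis}
\label{sec:id}

We first state the assumptions, then treat each form of faithfulness in turn, and finally state the theorem. The assumptions and groupings are those of \citet{yang2024}. Remark~\ref{rmk:conventions} compares the two formulations.

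\subsection{Identification Assumptions}

\begin{assumption}[Separability]
\label{as:sep}
The distribution of the data determines $\bW$ up to permutation and scaling of its columns.
\end{assumption}

The matrix that maps all noise terms to the data is $\bW$ with one unit column appended for each measured row. These columns are known, so recovering that matrix is equivalent to recovering $\bW$.

Write $\bW^J_K$ for the submatrix with columns $J$ and rows $K$. A \emph{bottleneck} from $J$ to $K$ is a set of vertices that meets every path from $J$ to $K$, endpoints included. The set $PP(v)$ of \emph{possible parents} of $v$ consists of the cogent ancestors of $v$ and the mleafs $z\ne v$ with $Pa(z)\subseteq An(v)$.

\begin{assumption}[Conventional faithfulness]
\label{as:conv}
$T_{vu}\ne0$ whenever $u\in An(v)$.
\end{assumption}

\begin{assumption}[LV-SEM-ME faithfulness]
\label{as:rank}
For all $v\in\setZ\cup\setY$, $J\subseteq An(v)$ and $K\subseteq PP(v)$, the rank of $\bW^J_{K\cup\{v\}}$ is the least size of a bottleneck from $J$ to $K\cup\{v\}$.
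\end{assumption}

Taking $K=\emptyset$ and $|J|=1$ shows that Assumption~\ref{as:rank} implies Assumption~\ref{as:conv}. We call a model \emph{faithful} if it satisfies Assumption~\ref{as:conv}. In a faithful model, $W_{vu}\ne0$ if and only if $u\in An[v]$.

\begin{assumption}[Minimality]
\label{as:min}
No faithful model with the same mixing matrix has fewer unobserved variables.
\end{assumption}

\subsection{Identification Under Conventional Faithfulness}

\begin{definition}[AOG and AOG equivalence class]
\label{def:aog}
The AOG is the partition of $\setV$ in which the group of a cogent variable $c$ consists of $c$ and
\begin{enumerate}[(i)]
\item if $c$ is measured, its mleaf children $z$ with $Pa(z)\subseteq An[c]$;
\item its unobserved parents $h$ with $Ch(h)\subseteq De[c]$.
\end{enumerate}
Each remaining variable forms a group by itself. The \emph{AOG equivalence class} of a model consists of the models with the same mixing matrix and the same groups, where a group is regarded as the set of rows and columns that it occupies.
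\end{definition}

Acyclicity ensures that the groups are disjoint. They can be recognized from supports, as in Proposition~4 of \citet{yang2024}.

\begin{proposition}
\label{prop:support}
Let $c$ be a cogent variable of a faithful model. A row $z\ne c$ has the same support as row $c$ if and only if $z$ is an mleaf child of $c$ with $Pa(z)\subseteq An[c]$. A column $h\ne c$ has the same support as column $c$ if and only if $h$ is an unobserved parent of $c$ with $Ch(h)\subseteq De[c]$.
\end{proposition}

It remains to find out which entries of $\bW$ can be positions.

\begin{definition}[Pivots, blocks and selections]
A nonzero entry $(r,s)$ of $\bW$ is a \emph{pivot} if no other column is proportional to column $s$ and, for all $r'$ and $s'$,
\begin{equation}
W_{r's}\ne0\ \text{ and }\ W_{rs'}\ne0\quad\Longrightarrow\quad W_{r's'}\ne0.
\label{eq:pivot}
\end{equation}
Its \emph{block} consists of the rows with the same support as row $r$ and the columns with the same support as column $s$. A \emph{selection} is a set of pivots, at most one from each block, that contains a pivot in every observed row.
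\end{definition}

\begin{proposition}
\label{prop:selection}
Let $\bW$ be the mixing matrix of a faithful model.
\begin{enumerate}[(a)]
\item Distinct blocks have no row or column in common.
\item A model with mixing matrix $\bW$ is determined by its set of positions. It is faithful if and only if this set is a selection, and every selection occurs.
\item A faithful model with mixing matrix $\bW$ is minimal if and only if it has a position in every block.
\end{enumerate}
\end{proposition}

In Example~\ref{ex:run} there are three blocks. Those of $y_0$ and $y_1$ have one pivot each, and the third has rows $c,z$ and columns $h,c$. Hence four faithful minimal models share this mixing matrix.

\subsection{Identification Under LV-SEM-ME Faithfulness}
\label{sec:dog}

\begin{definition}[DOG and DOG equivalence class]
\label{def:dog}
The DOG and the \emph{DOG equivalence class} are defined as in Definition~\ref{def:aog}, except that the group of a cogent variable $c$ consists of $c$ and
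\begin{enumerate}[(i)]
\item if $c$ is measured, its mleaf children $z$ with $Pa(z)\subseteq Pa[v]$ for all $v\in Ch[c]$;
\item its unobserved parents $h$ with $Pa[c]\subseteq Pa[v]$ for all $v\in Ch(h)$.
\end{enumerate}
\end{definition}

These conditions imply those of Definition~\ref{def:aog}, so the DOG refines the AOG.

\paragraph{Graphical characterization} Let $M$ and $M'$ be faithful minimal models with the same mixing matrix $\bW$, whose rows and columns we name after the variables of $M$. By Proposition~\ref{prop:selection}, each block contains one cogent variable $c$ of $M$ and one position $(z_c,h_c)$ of $M'$. If $c$ is observed, then $z_c=c$. By Proposition~\ref{prop:support}, $z_c$ is $c$ or an mleaf child of $c$, and $h_c$ is $c$ or an unobserved parent of $c$. With repeated vertices omitted,
\[
\pi_c:\quad h_c\to c\to z_c
\]
is therefore a path in $G$, and these paths are pairwise disjoint.

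Let $\rho$ be the involution of $\setV$ that exchanges each $c$ with $z_c$, and let $\kappa$ be the one that exchanges each $c$ with $h_c$. We \emph{align} $M'$ with $M$ by giving the name $v$ to the variable of $M'$ that occupies row $\rho(v)$ or column $\kappa(v)$. Each $v\in\setV$ then has the same type in both models. Marking the objects of the aligned model with primes, we have
\begin{equation}
W'_{vu}=\lambda_u\,W_{\rho(v)\kappa(u)},\qquad\lambda_u\ne0.
\label{eq:align}
\end{equation}
Since $\rho$ and $\kappa$ act within blocks, $\bW'$ and $\bW$ have the same zero pattern. So $G'$ and $G$ have the same ancestor relation, and by Proposition~\ref{prop:support} each $\pi_c$ is also a path in $G'$.

\begin{proposition}
\label{prop:cut}
In this setting, suppose that $M$ satisfies Assumption~\ref{as:rank}. For every $v\in\setZ\cup\setY$ and every cogent $c$:
\begin{enumerate}[(a)]
\item $Pa[v]\subseteq Pa'[v]$;
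\item if $z_c\ne c$ and $v\in Ch[c]$, then $Pa(z_c)\subseteq Pa'[v]$;
\item if $h_c\ne c$ and $v\in Ch(h_c)$, then $Pa[c]\subseteq Pa'[v]$.
\end{enumerate}
\end{proposition}

Part (a) says that $G'$ contains $G$. When $G'=G$, parts (b) and (c) become the two conditions of Definition~\ref{def:dog}. In Example~\ref{ex:run}, part (c) shows that the two models with $h_c=h$ have the extra edge $y_0\to y_1$. The direct group of $c$ is $\{c,z\}$.

\subsection{Identifiability of LV-SEM-ME}

We can now state Theorem~3 of \citet{yang2024}, with both directions of identification made explicit.

\begin{theorem}
\label{thm:main}
Let $M$ satisfy Assumptions~\ref{as:sep} and~\ref{as:min}, and let $M'$ range over the models with the same mixing matrix.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{as:conv}, $M$ is identifiable up to its AOG equivalence class: $M'$ satisfies Assumptions~\ref{as:conv} and~\ref{as:min} if and only if it belongs to this class.
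\item Under Assumption~\ref{as:rank}, $M$ is identifiable up to its DOG equivalence class: if $M'$ satisfies Assumptions~\ref{as:rank} and~\ref{as:min}, then it belongs to this class. With probability one, every member of the class satisfies these two assumptions.
\end{enumerate}
\end{theorem}

The probability refers to edge weights of $M$ drawn independently from continuous distributions. We show that the exceptional weights lie in the zero set of a nonzero polynomial that depends only on $G$. Separability serves only to pass from the data to $\bW$. Minimality is automatic if $\setH=\emptyset$ or $\setZ=\emptyset$, so the theorem also covers the two submodels with only one source of difficulty.

\begin{remark}
\label{rmk:conventions}
Our formulation relates to that of \citet{yang2024} as follows.
\begin{enumerate}[(1)]
\item Their Assumption~3 has a second clause, for an mleaf $v$ with a parent $u$ and sets $J\subseteq An(v)\setminus\{u\}$, $K\subseteq PP(u)$. Since $PP(u)\subseteq PP(v)$, it is a special case of the clause stated here.
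\item We test minimality against faithful models, as they do in the proof of their Proposition~2. Testing it against more models gives a stronger assumption. The theorem then still holds, because all members of a class have the same number of unobserved variables.
\item Unobserved variables are known only through their noise terms. This is why groups are compared as sets of rows and columns, as in their Algorithms~1 and~2.
\item By acyclicity, the conditions in Definition~\ref{def:dog} are the negations of their Conditions~1 and~2. Condition~2 is stated for $\setZ=\emptyset$ and speaks of cogent children, which are then all the children. For the joint model we let it range over all children, as their proof does. Otherwise the DOG would not refine the AOG in their Example~1. Ignoring mleaf children gives a coarser grouping, and our proof shows that it is identified as well.
\end{enumerate}
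\end{remark}

\section{Conclusion}
\label{sec:conc}

We gave a short proof of the identifiability theorem for linear models with unobserved variables and measurement error. The blocks of the mixing matrix determine the faithful minimal models and their common AOG. One bottleneck per variable shows that a model satisfying the rank assumption embeds in each of these models. Two models that both satisfy it therefore have isomorphic diagrams, and the same bottlenecks show that they have the same DOG. Genericity is used only to show that no member of the DOG equivalence class can be excluded.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:support}}

Suppose that rows $z\ne c$ have the same support. If $z$ were cogent, then $z$ and $c$ would be ancestors of each other. So $z$ is an mleaf with $An(z)=An[c]$, and hence $Pa(z)\subseteq An[c]$. A path from $c$ to $z$ enters $z$ from a vertex of $An[c]$, and by acyclicity this vertex is $c$. Conversely, an mleaf child $z$ of $c$ with $Pa(z)\subseteq An[c]$ has $An(z)=An[c]$. Reversing the arrows gives the statement about columns. \qed

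\subsection{Proof of Proposition~\ref{prop:selection}}

\paragraph{Proof of (a)} Let $(r,s)$ and $(r',s')$ be pivots with $W_{r's}\ne0$ and $W_{rs'}\ne0$. By \eqref{eq:pivot}, the supports of row $r$ and column $s$ are contained in those of row $r'$ and column $s'$, respectively. By symmetry they are equal. Thus
\begin{equation}
W_{r's}\ne0\ \text{ and }\ W_{rs'}\ne0\quad\Longrightarrow\quad\text{the two pivots have the same block.}
\label{eq:block}
\end{equation}
The hypothesis holds if rows $r,r'$ or columns $s,s'$ have the same support, which proves (a).

\paragraph{Proof of (b)} Given the positions, scale their columns so that the entries at the positions are $1$. The variables are the rows and columns of $\bW$, with the row and column of each position merged. Since unobserved variables have no parents and mleafs have no children,
\begin{equation}
T_{vu}=\begin{cases}W_{vu}&\text{if $v$ has a row and $u$ has a column,}\\ \delta_{vu}&\text{otherwise,}\end{cases}
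\qquad \bA=\bI-\bT^{-1}.
\label{eq:rebuild}
\end{equation}
So the positions determine the model.

For $v\in\setZ\cup\setY$, let $t_v$ be column $v$ of $\bT$ restricted to the rows $\setZ\cup\setY$. It is a column of $\bW$ if $v$ is cogent, and a unit vector if $v$ is an mleaf. The identity $\bT=\bI+\bT\bA$ gives
\begin{equation}
\text{column $h$ of $\bW$}=\sum_{v\in Ch(h)}A_{vh}\,t_v\qquad(h\in\setH).
\label{eq:column}
\end{equation}
The $t_v$ are linearly independent by acyclicity, and this sum has at least two terms. Hence in any model, faithful or not, the column of a cogent variable is proportional to no other column.

In a faithful model, each position satisfies \eqref{eq:pivot} because ancestry is transitive, so it is a pivot. Two cogent variables in one block would be ancestors of each other, and every observed variable is cogent. So the positions form a selection.

Conversely, take a selection as the set of positions and define $\bT$ by \eqref{eq:rebuild}. Write $u\prec v$ if $u\ne v$ and $T_{vu}\ne0$. If $u\prec v\prec w$, then $v$ has both a row and a column, so it is a selected pivot, and $T_{wu}\ne0$ by \eqref{eq:pivot}. Also $u\ne w$, since otherwise \eqref{eq:block} would put two selected pivots in one block. Thus $\prec$ is a strict partial order. It follows that $\bT-\bI$ is nilpotent, so $\bT$ is invertible, and
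\[
\bA=\bI-\bT^{-1}=\sum_{k\ge1}(-1)^{k-1}(\bT-\bI)^k
\]
has $A_{vu}\ne0$ only if $u\prec v$. The diagram of $\bA$ is therefore acyclic, and $u\in An(v)$ implies $u\prec v$, which is Assumption~\ref{as:conv}. The unselected columns have no parents. The unselected rows are measured and have no children.

It remains to check that this model is canonical. As $\bW$ comes from a faithful model, none of its columns is zero or supported on a single measured row. So each selected measured row has a child and is cogent. By \eqref{eq:column}, an unselected column with fewer than two children would be zero, supported on a single measured row, or proportional to the column of a pivot. All three are excluded.

\paragraph{Proof of (c)} The number of unobserved variables is the number of columns minus the size of the selection. A selection has at most one pivot per block, and it can be enlarged whenever it misses a block. Now apply (b). \qed

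\subsection{Proof of the identification result under conventional faithfulness}

A faithful minimal model has one cogent variable $c$ in each block. If the block has an observed row, that row is $c$. By Proposition~\ref{prop:support}, the group of $c$ consists of all columns of the block, together with its observed row if it has one and with all its rows otherwise. The other groups are singletons. This description involves only $\bW$ and $\setY$, so every faithful minimal $M'$ has the same AOG as $M$.

Conversely, suppose that $M'$ has the same AOG as $M$, or the same DOG. The groups of cogent variables are exactly the groups that contain both a row and a column. So $M'$ has one position in each block and no other positions. Each of them satisfies \eqref{eq:pivot}, because that condition depends only on the supports of its row and column. Each is then a pivot, by the remark following \eqref{eq:column}. Observed variables are cogent, so these pivots form a selection. By Proposition~\ref{prop:selection}, $M'$ is faithful and minimal. This proves Theorem~\ref{thm:main}(a), and also that the DOG class is contained in the AOG class. \qed

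\subsection{Proof of Proposition~\ref{prop:cut}}

Fix $v$. Let $F\subseteq An(v)$ be the set of its cogent parents in $G'$. The set $D=Pa'[v]\setminus F$ then consists of $v$ and its unobserved parents in $G'$. Put
\[
J=\{u\in An(v):\kappa(u)\notin D\},\qquad L=\rho(F\cup\{v\}).
\]
For every cogent $c\in An(v)$ we have $h_c\in J$, because $\kappa(h_c)=c\notin D$.

\paragraph{The bottleneck} The equation of $v$ in $M'$ gives $W'_{vu}=\sum_{f\in F}A'_{vf}W'_{fu}$ for every column $u\notin D$. By \eqref{eq:align}, $\Rank(\bW^J_L)\le|F|$.

Let $w=z_v$ if $v$ is cogent, and $w=v$ otherwise. We check that Assumption~\ref{as:rank} applies at $w$. First, $J\subseteq An(v)\subseteq An(w)$. Next, $w\in L$: either $w=\rho(v)$, or $v=z_c\ne c$, in which case $c\in F$, $w=\rho(c)$ and $\rho(v)=c$. Every other member of $L$ is a cogent ancestor of $v$, or an mleaf $z_f$ with $f\in F$ and $Pa(z_f)\subseteq An[f]\subseteq An(v)$. So $L\setminus\{w\}\subseteq PP(w)$.

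Hence $G$ has a bottleneck $\setB$ from $J$ to $L$ with $|\setB|\le|F|$. The paths $\pi_f$, $f\in F$, are disjoint and run from $J$ to $L$. Therefore
\begin{equation}
\text{$\setB$ consists of exactly one vertex from each $\pi_f$, $f\in F$.}
\label{eq:tight}
\end{equation}

\paragraph{Its downstream side} Call a vertex \emph{open} if some path in $G$ from it to $L$ avoids $\setB$. No vertex of $J$ is open, and every parent of an open vertex is open or lies in $\setB$.

The vertex $v$ is open. Indeed, if $v$ lies on no $\pi_f$ with $f\in F$, then neither does $w$, and $w\in L$ is $v$ or a child of $v$. Otherwise $v=z_f\ne f$, and both $v$ and $f$ lie in $L$. Then $\setB$ meets $\pi_f$ at $h_f$ or $f$, so $v\notin\setB$.

We claim that
\begin{equation}
\text{every $u\in An[v]$ that is open or lies in $\setB$ belongs to $Pa'[v]$.}
\label{eq:claim}
\end{equation}
This is clear for $u=v$. If $v$ is cogent, it is also clear for $u=h_v$, since $\pi_v$ is a path in $G'$. Any other $u$ is of one of three kinds.
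\begin{enumerate}[(1)]
\item \emph{$u$ is cogent.} As $h_u\in J$ is not open, $\setB$ contains $h_u$ or $u$. By \eqref{eq:tight}, $u\in F$. Moreover, $z_u$ is open if $z_u\ne u$.
\item \emph{$u=h_c\ne c$ for a cogent $c\ne v$.} Columns $u$ and $c$ have the same support, so $c\in An(v)$ and $u\in J$. Thus $u$ is not open and must lie in $\setB$. By \eqref{eq:tight}, $c\in F$ and $c$ is open. So $c\notin J$, which means that $u=\kappa(c)\in D$.
\item \emph{$u$ is unobserved and lies on no $\pi_c$.} By \eqref{eq:tight}, $u\notin\setB$, so $u$ is open. Hence $u\notin J$, which means that $u=\kappa(u)\in D$.
\end{enumerate}
This proves \eqref{eq:claim}.

\paragraph{The three inclusions} Since $v$ is open, \eqref{eq:claim} applies to all its parents, which gives (a). In (b), $z_c$ is open: by case (1) if $c\in Pa(v)$, and by \eqref{eq:tight} if $c=v$. Its parents lie in $An[c]\subseteq An[v]$, so \eqref{eq:claim} applies to them. In (c), either $c=v$ or case (2) applies to the parent $h_c$ of $v$. Either way $c$ is open and lies in $An[v]$, so \eqref{eq:claim} applies to $c$ and its parents. \qed

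\subsection{Proof of the identification result under LV-SEM-ME faithfulness}

\subsubsection{Models satisfying the assumptions belong to the class}

Let $M$ and $M'$ both satisfy Assumptions~\ref{as:rank} and~\ref{as:min}, and align $M'$ with $M$. By Proposition~\ref{prop:cut}(a), $G'$ contains $G$. With the roles of the models reversed, the same statement shows that $G'$ has no more edges than $G$. So $G'=G$, and the two models have the same direct groups as subsets of $\setV$.

Parts (b) and (c) of Proposition~\ref{prop:cut} now say that $z_c$ and $h_c$ lie in the direct group of $c$. Hence $\rho$ and $\kappa$ preserve every direct group, and each group occupies the same rows and columns of $\bW$ in both models. So $M'$ belongs to the DOG class of $M$. The same reasoning applies to any coarser grouping defined by the diagram, such as the one in Remark~\ref{rmk:conventions}(4).

\subsubsection{Members of the class satisfy the assumptions}

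Members of the DOG class are faithful and minimal, as shown above, so only Assumption~\ref{as:rank} remains. Let $E$ be the edge set of $G$. Regard $\theta\in\reals^E$ as a weighting of $G$, with zero weights allowed and the types of the variables held fixed.

\paragraph{Generic weightings} We recall the standard argument for generic ranks \citep[cf.][]{lindstrom1973,adams2021}. Let $k$ be the least size of a bottleneck from $J$ to $K$. Splitting each path at its first vertex in such a bottleneck factors $\bW^J_K$ through $\reals^k$, so its rank is at most $k$. By Menger's theorem \citep{menger1927}, there are $k$ vertex-disjoint paths from $J$ to $K$. Giving their edges weight $1$, and all other edges weight $0$, makes a $k\times k$ minor equal to $\pm1$. That minor is therefore a nonzero polynomial in $\theta$.

Let $q$ be the product of all edge weights and of one such minor for each pair $(J,K)$. If $q(\theta)\ne0$, then $\theta$ has diagram $G$ and satisfies Assumption~\ref{as:rank}.

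\paragraph{Two exchanges} Let $z$ be an mleaf in the direct group of $c$. Write $c=m+N_c$ and $z=ac+\ell$, where $m$ and $\ell$ are linear forms in $Pa(c)$ and $Pa(z)\setminus\{c\}$. Rewrite these equations as
\[
z=am+\ell+aN_c,\qquad c=(z-\ell)/a.
\]
Substitute the second into the equations of the other children of $c$, and exchange the names $c$ and $z$. By Definition~\ref{def:dog}(i), the result is again a weighting of $G$. Up to column scaling, its mixing matrix is the old one with rows $c$ and $z$ exchanged.

Next let $h$ be an unobserved variable in the direct group of $c$. Write $c=bh+m+N_c$, where $m$ is now a linear form in $Pa(c)\setminus\{h\}$. Take $bh$ as the new noise term of $c$, and $\tilde h=N_c/b$ as the unobserved variable in place of $h$. Substitute
\[
h=(c-m)/b-\tilde h
\]
into the equations of the other children of $h$. By Definition~\ref{def:dog}(ii), the result is a weighting of $G$. Up to column scaling, its mixing matrix is the old one with columns $c$ and $h$ exchanged.

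Each exchange is a rational map of $\reals^E$, and performing it twice restores the original equations. It is therefore birational.

\paragraph{Composition} A member $M'$ of the DOG class is determined by its positions $(z_c,h_c)$, each of which lies in the direct group of $c$. Composing the corresponding exchanges gives a birational map $\phi$ that transforms the mixing matrix as in \eqref{eq:align}. Let $\theta$ be the weighting of $M$. If the successive exchanges are defined at $\theta$, then \eqref{eq:rebuild} shows that $\phi(\theta)$ is the aligned model $M'$, up to the scales of its unobserved variables.

Since $\phi$ is birational, $q\circ\phi$ is a nonzero rational function. So is each denominator that occurs in the successive exchanges. There are finitely many maps $\phi$, and they depend only on $G$. Hence, for $\theta$ outside the zero set of one nonzero polynomial, all the exchanges are defined and $q(\phi(\theta))\ne0$ for every $\phi$. For such $\theta$, every member of the DOG class satisfies Assumption~\ref{as:rank}. The zero set has probability zero, which proves Theorem~\ref{thm:main}(b). \qed

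\end{document}
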